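# Short Proofs for Concept Sketching in Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A concept sketch is an $\mathcal{ALC}$ concept with holes that are to be filled from labeled examples. The main theorem of Wu, Lu, Schmidt and Zhao is a *signature dichotomy* for this task. Sketch fitting is NP-complete already with one hole, and it is fixed-parameter tractable when the signature size is among the parameters. Otherwise it is W[2]-hard, although holes for binary constructors alone stay tractable. We prove the whole theorem from one encoding of completions and one interpretation without roles. A single cycle of three implications gives both hardness claims, and the only result imported is the hardness of SET COVER. The same instance settles the open case of holes for unary constructors. We also reprove the matching bounds on sample complexity, using one shattering argument for all hole types and all hole sizes.

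## 1 INTRODUCTION

Description logic (DL) concept learning asks for a concept that separates positive from negative examples. *Bounded fitting* [ten Cate et al., 2023, Funk et al., 2025] searches all concepts up to a given size. *Concept sketching*, introduced by Wu et al. [2026] on the model of temporal specification sketching [Lutz et al., 2023], searches only the completions of a partial concept. Wu et al. show that the signature size decides whether this search is fixed-parameter tractable, and they determine how many examples it needs in the worst case.

Their dichotomy rests on two separate reductions. NP-hardness for one hole is imported from Funk et al. [2025], who encode HITTING SET by role paths with detours and then bring a smallest fitting concept into a normal form. W[2]-hardness uses a second construction, with its own monotonization lemma. The sample lower bound uses three gadgets, the Vapnik-Chervonenkis (VC) dimension of bounded monotone conjunctions, and an arrangement that makes each gadget neutral on the examples of the others.

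Neighboring fields offer lighter tools. Haussler [1988] related smallest consistent conjunctions to set covers, and Arvind et al. [2007] obtained hardness of junta learning from a W[2]-complete problem. The closest precedent for our hardness proof is Mascle et al. [2023, Theorem 2], who extract a hitting set from a temporal formula by counting its leaves. That step is borrowed here, in a setting where their induction over temporal operators is not needed. On the statistical side, shattering logarithmically many points by giving each subset its own symbol is a classical device [Littlestone, 1988], which Wu et al. use for roles. Adding VC dimensions over disjoint sets of examples is folklore.

**Contributions.** We use these tools to shorten the analysis of Wu et al.:

1. **The dichotomy from one reduction.** Theorem 4.1 contains their Theorems 4.1, 4.2, 4.4 and 4.5. The reduction of Funk et al., the monotonization lemma and the counting of tree shapes all disappear. Our instance is essentially their W[2] instance in dual form. The saving is that one verification of it proves both hardness claims.
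2. **Unary holes.** The same instance shows that Type-1-only sketches are W[2]-hard (Corollary 4.2), which answers a question they leave open.
3. **Sample complexity from one gadget.** Theorems 5.1 and 5.4 give their Theorems 5.1 and 5.3. An if-then-else constructor both combines different holes and accounts for the size of each hole. No result on monotone conjunctions is used. If the signature has a role name, their restriction $b\le|\Sigma_C|^{1-\Omega(1)}$ on the hole size is no longer needed.

## 2 PRELIMINARIES

A *signature* $\Sigma$ consists of a finite set $\Sigma_C\neq\emptyset$ of concept names and a finite, possibly empty, set $\Sigma_R$ of role names. Its size is $|\Sigma|=|\Sigma_C|+|\Sigma_R|$. *Concepts* are built from $\top$, $\bot$ and concept names with $\neg$, $\sqcap$, $\sqcup$, $\exists r$ and $\forall r$, where $r\in\Sigma_R$. The *size* of a concept counts the nodes of its syntax tree, and $\mathcal L_{\Sigma,b}$ is the set of concepts of size at most $b$.

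An *interpretation* $\mathcal I$ has a finite non-empty domain. It assigns a subset $A^{\mathcal I}$ to each concept name and a binary relation $r^{\mathcal I}$ to each role name. The Boolean constructors have their usual meaning, and $\exists r.C$ (respectively $\forall r.C$) holds at an element if $C$ holds at some (respectively every) $r$-successor.

An *example* is a pair $(\mathcal I,a)$ with $a$ in the domain, and $C$ *accepts* it if $C$ holds at $a$. A concept *fits* $(P,N)$ if it accepts all examples in $P$ and none in $N$. Bottom-up evaluation tests this in polynomial time.

The dichotomy uses one standard fact.

**Proposition 2.1** (SET COVER; Karp, 1972; Cygan et al., 2015, Chapter 13)**.** *Given a finite set $X$, a family $\mathcal F$ of subsets of $X$ and an integer $1\le k\le|\mathcal F|$, deciding whether at most $k$ members of $\mathcal F$ cover $X$ is NP-hard, and W[2]-hard with parameter $k$.*

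An algorithm *$(\varepsilon,\delta)$-learns* a class $\mathcal C$ if, for every target in $\mathcal C$ and every distribution on examples, it turns independent labeled samples into a hypothesis of error at most $\varepsilon$ with probability at least $1-\delta$. A list of $d$ examples is *shattered* if members of $\mathcal C$ label it in all $2^d$ ways. The largest such $d$ is the VC dimension $\mathrm{vc}(\mathcal C)$. We write $\log$ for $\log_2$. The sample lower bound uses the following general fact, as does the proof of Wu et al.

**Proposition 2.2** (VC lower bound; Blumer et al., 1989; Ehrenfeucht et al., 1989)**.** *Suppose that two members of $\mathcal C$ agree on one example and differ on another. For $0<\varepsilon\le 1/8$ and $0<\delta\le 1/100$, every algorithm that $(\varepsilon,\delta)$-learns $\mathcal C$ needs $\Omega(\varepsilon^{-1}(\mathrm{vc}(\mathcal C)+\log\delta^{-1}))$ examples. The implied constant is absolute.*

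## 3 CONCEPT SKETCHES

**Definition 3.1** (Sketch fitting; Wu et al., 2026)**.** Fix $\Sigma$ and a bound $b\ge1$. A *sketch* $\psi$ is a concept in which some nodes are holes:

- A **Type-0** hole $?^0$ is a leaf, to be replaced by a member of $\mathcal L_{\Sigma,b}$.
- A **Type-1** hole $?^1(\cdot)$ is a unary node, to be replaced by the identity, $\neg$, $\exists r$ or $\forall r$.
- A **Type-2** hole $?^2$ is a binary node, to be replaced by $\sqcap$ or $\sqcup$.

Every occurrence of a hole is filled independently. We write $h_i$ for the number of Type-$i$ holes, $h=h_0+h_1+h_2$, and $\mathcal C_\psi$ for the set of completed concepts. *Sketch fitting* asks, given $\Sigma,b,\psi,P,N$, whether some member of $\mathcal C_\psi$ fits $(P,N)$.

The bound $b$ is written in unary. This is the convention of Funk et al. [2025], and the NP membership proof of Wu et al. uses it too. Let $\kappa=|\Sigma_C|+2|\Sigma_R|+5$ be the number of possible node labels.

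**Lemma 3.2** (Short codes)**.** *Every completion has a code, decodable in polynomial time, that consists of $h_0b$ node labels, $h_1$ unary constructors and $h_2$ bits. The number of strings of this form is*
$$K=\kappa^{h_0b}\,(2|\Sigma_R|+2)^{h_1}\,2^{h_2}.$$

*Proof.* Write each Type-0 value in prefix notation and pad it to length $b$ with $\top$. Labels determine arities, so a parser can tell where the concept ends. Record the values of the other holes directly. □

## 4 PARAMETERIZED COMPLEXITY

A problem with input length $n$ and parameter $k$ is *fixed-parameter tractable* (FPT) if it can be solved in time $f(k)\,n^{O(1)}$ for a computable $f$. It is in XP if it can be solved in time $n^{f(k)}$. W[2]-hardness is preserved by polynomial-time reductions that bound the new parameter by a computable function of the old one.

**Theorem 4.1** (Signature dichotomy)**.** *Sketch fitting is*

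- *(a) NP-complete, even for a single hole;*
- *(b) FPT with parameter $(h,b,|\Sigma|)$, and in XP with parameter $(h,b)$;*
- *(c) W[2]-hard with parameter $(h,b)$, even if all holes have Type 0, $b=1$ and $\Sigma_R=\emptyset$;*
- *(d) FPT with parameter $h_2$ if $h_0=h_1=0$.*

*Proof. Upper bounds.* A string as in Lemma 3.2 can be parsed, rejected if malformed, and tested against $(P,N)$ in polynomial time. Guessing one string gives membership in NP. Trying all of them takes time $K\,n^{O(1)}$. This proves (b), since $K\le(2|\Sigma|+5)^{hb}$, and (d), where $K=2^{h_2}$.

*Hardness.* Let $(X,\mathcal F,k)$ be an instance of SET COVER. Take no role names, and one concept name $A_S$ for each $S\in\mathcal F$. Define $\mathcal I$ on $X\cup\{z\}$, where $z\notin X$, and the examples by
$$A_S^{\mathcal I}=S,\qquad P=\{(\mathcal I,x):x\in X\},\qquad N=\{(\mathcal I,z)\}.$$
We show that the following are equivalent:

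1. At most $k$ members of $\mathcal F$ cover $X$.
2. The sketch $?^0\sqcup\dots\sqcup{?^0}$, with $k$ holes and $b=1$, has a fitting completion.
3. The sketch $?^0$, with $b=2k-1$, has a fitting completion.

(1 ⇒ 2) Pad the cover to exactly $k$ sets and put their names in the holes. The resulting concept holds exactly on $X$.

(2 ⇒ 3) The completed concept has $2k-1$ nodes.

(3 ⇒ 1) A syntax tree with $\ell$ leaves has $\ell-1$ binary nodes, so the fitting concept $C$ mentions at most $k$ names. Let $x\in X$. As $C$ is a Boolean formula that is true at $x$ and false at $z$, one of its names $A_S$ takes different values at $x$ and $z$. Every name is false at $z$, so $x\in S$. Hence the sets named in $C$ cover $X$.

Both instances are built in polynomial time. By Proposition 2.1, the equivalence 1 ⇔ 3 gives the hardness in (a). The equivalence 1 ⇔ 2 gives (c), with $(h,b)=(k,1)$. □

Replacing concept names by loops handles the remaining hole type.

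**Corollary 4.2** (Type-1 sketches)**.** *Sketch fitting with $h_0=h_2=0$ is W[2]-hard with parameter $h_1$.*

*Proof.* Extend $\mathcal I$ by role names $r_S$ with $r_S^{\mathcal I}=\{(x,x):x\in S\}$. Consider the completions of $?^1(\top)$. The concepts $\top$ and $\forall r_S.\top$ hold everywhere, $\neg\top$ holds nowhere, and $\exists r_S.\top$ holds exactly on $S$. These are precisely the sets defined by a Type-0 hole with $b=1$. So the disjunction of $k$ copies of $?^1(\top)$ has a fitting completion exactly when statement 2 above holds. □

*Remark 4.3.* The longer reduction of Funk et al. [2025] also gives NP-hardness for a fixed signature and two examples. That refinement is not part of the theorems stated by Wu et al., and we do not reprove it.

## 5 SAMPLE COMPLEXITY

Let $s$ be the number of signature symbols that can occur in a Type-0 hole. Thus $s=|\Sigma|$ if $b\ge2$, and $s=|\Sigma_C|$ if $b=1$. Put
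$$w=h_0\,b\log(s+2)+h_1\log(2|\Sigma_R|+2)+h_2 .$$
Wu et al. write $\log|\Sigma|$ in place of $\log(s+2)$. For $|\Sigma|\ge2$ we always have $\log(s+2)=O(\log|\Sigma|)$, and the two have the same order if $b\ge2$ or $|\Sigma_C|\ge|\Sigma|^{\Omega(1)}$. The bounds below therefore imply theirs.

**Theorem 5.1** (Sample complexity)**.** *For every sketch $\psi$, returning any fitting completion $(\varepsilon,\delta)$-learns $\mathcal C_\psi$ from $O(\varepsilon^{-1}(w+\log\delta^{-1}))$ examples.*

*Proof.* A Type-0 hole has $s+2$ values if $b=1$. Otherwise it has at most $\kappa^b\le(s+2)^{2b}$ values, by Lemma 3.2. Hence $|\mathcal C_\psi|\le4^w$. By the union bound, the probability that some completion of error above $\varepsilon$ fits $m$ samples is at most $4^we^{-\varepsilon m}$. This is at most $\delta$ once $m\ge\varepsilon^{-1}(w\ln4+\ln\delta^{-1})$. □

The lower bound needs one gadget and one way to add gadgets. The gadget again reads a set system as an interpretation.

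**Lemma 5.2** (One symbol per subset)**.** *Let $\Gamma\subseteq\Sigma_C\cup\Sigma_R$. Suppose that $\mathcal C$ contains, up to equivalence, $\top$, $\bot$, every concept name in $\Gamma$, and $\exists r.\top$ for every role name $r\in\Gamma$. Then $\mathrm{vc}(\mathcal C)\ge\lfloor\log(|\Gamma|+2)\rfloor\ge\frac12\log(|\Gamma|+2)$.*

*Proof.* A domain of $\lfloor\log(|\Gamma|+2)\rfloor$ elements has at most $|\Gamma|$ non-empty proper subsets. Give each such subset $S$ its own symbol from $\Gamma$. Interpret that symbol as $S$ if it is a concept name, and as the loops on $S$ if it is a role name. Every subset of the domain is now defined by a member of $\mathcal C$. □

Fix any $B\in\Sigma_C$ and $r\in\Sigma_R$. Define the *switch* of two concepts or sketches by
$$C\oplus C'=(B\sqcap\exists r.C)\sqcup(\neg B\sqcap\exists r.C').$$
It adds eight nodes and no holes. Its operands may themselves mention $B$ and $r$. For classes, put $\mathcal C\oplus\mathcal C'=\{C\oplus C':C\in\mathcal C,\ C'\in\mathcal C'\}$. Iterated switches may be bracketed in any fixed way.

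**Lemma 5.3** (Switches add dimensions)**.** *For non-empty finite classes, $\mathrm{vc}(\mathcal C\oplus\mathcal C')\ge\mathrm{vc}(\mathcal C)+\mathrm{vc}(\mathcal C')$.*

*Proof.* Take a longest list shattered by $\mathcal C$ and a longest list shattered by $\mathcal C'$. To each example $(\mathcal I,a)$ add a new element $x$, whose only edge is an $r$-edge to $a$, and make $x$ the distinguished element. Put $x$ in $B$ exactly for the examples of the first list.

Old elements keep their concept names and successors, so they satisfy the same concepts as before. Thus $C\oplus C'$ labels the first new list as $C$ labeled the first old list, and the second new list as $C'$ labeled the second old list. Since $C$ and $C'$ are chosen independently, the two new lists together are shattered. □

**Theorem 5.4** (Matching lower bound)**.** *Let $\Sigma_R\ne\emptyset$. For every $b\ge1$ and all $h_0,h_1,h_2$ with $h\ge1$, there is a sketch $\psi$ with these parameters and $\mathrm{vc}(\mathcal C_\psi)\ge w/22$. For $0<\varepsilon\le1/8$ and $0<\delta\le1/100$, every algorithm that $(\varepsilon,\delta)$-learns $\mathcal C_\psi$ needs $\Omega(\varepsilon^{-1}(w+\log\delta^{-1}))$ examples.*

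*Proof.* Let $\psi$ be an iterated switch of $\bot$, $h_0$ copies of $?^0$, $h_1$ copies of $?^1(\top)$, and $h_2$ copies of $\top\mathbin{?^2}\bot$. By Lemma 5.3, it suffices to add up the dimensions of the operands.

Lemma 5.2 with $\Gamma=\emptyset$ gives dimension at least $1$ for $\top\mathbin{?^2}\bot$. With $\Gamma=\Sigma_R$ it gives at least $\frac12\log(|\Sigma_R|+2)\ge\frac14\log(2|\Sigma_R|+2)$ for $?^1(\top)$. With all $s$ usable symbols it gives at least $\frac12\log(s+2)$ for the class $\mathcal A=\mathcal L_{\Sigma,\min(b,2)}$.

A Type-0 hole can hold an iterated switch of any $t=\lceil b/11\rceil$ members of $\mathcal A$. This is clear for $t=1$. For $t\ge2$, the size is at most $2t+8(t-1)\le11(t-1)+1\le b$. By Lemma 5.3 again, $?^0$ has dimension at least $\frac{b}{22}\log(s+2)$. Summing gives $\mathrm{vc}(\mathcal C_\psi)\ge w/22$.

As $w>0$, two completions differ on some example. All completions reject an element without $r$-successors, so these two also agree on some example. Proposition 2.2 applies. □

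*Remark 5.5.* The sample lower bound also holds for $\Sigma_R=\emptyset$, provided that $|\Sigma_C|\ge2(\lceil\log(h+1)\rceil+\lceil\log b\rceil)$. Use the switch $(B\sqcap C)\sqcup(\neg B\sqcap C')$. Lemma 5.3 holds for it whenever the two classes do not mention $B$: make $B$ true everywhere in the first list and false everywhere in the second.

Bracket the $h+1$ operands of $\psi$, and the $t$ operands inside each Type-0 hole, as balanced trees. Reserve a separate name $B$ for each outer level and each inner level. At least half of the names remain, and we let $\mathcal A$ consist of these together with $\top$ and $\bot$. The same sum gives $\mathrm{vc}(\mathcal C_\psi)=\Omega(w)$. All completions reject the examples routed to the operand $\bot$, so Proposition 2.2 again applies. Some condition on $|\Sigma_C|$ is unavoidable, because without roles every class has dimension at most $2^{|\Sigma_C|}$.

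## 6 CONCLUSION AND FUTURE WORK

Both kinds of lower bound for concept sketching come from reading a set system as an interpretation. An arbitrary set system, with one extra point outside all its sets, gives the hardness of one large hole, of many small holes and of unary holes. A power set gives the shattered examples, and the switch adds them up across holes and within a hole. The upper bounds need only the prefix code of a completion.

The sample lower bound concerns the worst sketch with given numbers of holes. It would be useful to estimate the VC dimension of a particular sketch from its fixed part, and to see how much of the analysis survives under a background ontology.
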